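# An All-or-Nothing Law for Quantum Advantage in Sensing Classical Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squeezed light can learn some properties of a random classical field with exponentially fewer shots than any coherent probe. We determine which states of light share this ability, against a benchmark of coherent probes with unlimited energy, quantum memory and measurements. To every probe state, with or without an idler, we assign a gain $g\ge1$ that is computed from its characteristic function and is multiplicative under tensor products. Up to universal constants, $g$ is the largest factor by which the probe, accompanied by vacuum modes, reduces the number of shots needed to distinguish two random-displacement signals. We then prove a dichotomy. If $g>1$, there are $n$-mode signals that copies of the probe and vacuum distinguish in one shot, while coherent light needs $e^{\Omega(n)}$ shots. If $g=1$, coherent light matches every real-valued, finite-variance estimator built from copies of the probe, passive optics and feedback without postselection, with the same number of shots, the same mean and no larger variance. Every pure nonclassical state and every entangled Gaussian probe–idler state has $g>1$. Some entangled states and some Wigner-negative states have $g=1$, while some states that sense a fixed displacement worse than vacuum have $g>1$.

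## I. Introduction

A classical field coupled linearly to a bosonic sensor displaces the sensor in phase space. When the field fluctuates, the displacement is random, and questions about the field become questions about a probability law. Cotler, Danielson and Kannan formulated this task as Quantum Signal Learning (QSL) [1]. They showed that a probe with squeezing $r=\Theta(\log n)$ solves in $O(1)$ shots a problem for which coherent light of any energy needs $e^{\Omega(n)}$, and concluded that nonclassical light is a sensing resource in its own right. Other exponential separations are known for squeezed, entangled and qubit-controlled probes [2–7].

Each of these results starts from a chosen probe. They leave open what property of the light is responsible, and whether a given noisy source has that property. There are two natural candidates. One is Glauber–Sudarshan nonclassicality, which is necessary because a mixture of coherent states cannot beat coherent states. The other is sensitivity beyond the standard quantum limit, as measured by the Fisher information for a fixed displacement [8, 9].

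We show that neither is the answer, and we give a necessary and sufficient condition for arbitrary probe states. The starting point is that an operator is determined by its expectation values in coherent states. An observable measured with a quantum probe therefore has at most one coherent-light counterpart with the same mean on every signal. The *gain* of the probe is the worst-case ratio of the second moments of these two operators.

The gain decides the question. Probes of gain one never reduce the mean squared error of any real property below that attainable with coherent light. Every probe of larger gain, however slight the excess, yields a separation of one shot against exponentially many on a suitable multimode signal. The squeezing and the energy per copy stay fixed as the problem grows. In particular, no probe offers a polynomial speedup in distinguishing signals without also offering an exponential one on some other task.

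These are statements about sample complexity. The signals in the exponential separation are engineered for the probe, and neither side is charged for the complexity of its measurements. Earlier work is discussed in App. A, and the proofs are in Apps. B–E.

## II. Probes and Their Gain

A *signal* on $n$ modes is a probability law $P$ on $\mathbb C^n$. Each shot draws $\alpha\sim P$ independently and applies $D(\alpha)=\exp(\alpha\cdot a^\dagger-\bar\alpha\cdot a)$. A *probe* is a density operator $\rho$ on finitely many signal modes and an idler. The idler is an arbitrary separable Hilbert space, possibly trivial, on which the signal does not act. We write

$$
\rho_\alpha=D(\alpha)\rho D(\alpha)^\dagger,\qquad
\rho_P=\int\rho_\alpha\,dP(\alpha),\qquad
\sigma_P=\int|\alpha\rangle\langle\alpha|\,dP(\alpha),
$$

and use the same notation for signed measures.

**Definition 1 (Protocols).** A protocol keeps an arbitrary quantum memory and a classical transcript with countably many possible values. Before each shot it uses the transcript to choose a probe, which is prepared in tensor product with the memory. After each shot it may apply any quantum instrument to everything it holds. It ends with an arbitrary measurement.

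Given a set $\mathcal S$ of probes, an *$\mathcal S$-protocol* builds each probe from finitely many copies of members of $\mathcal S$ and coherent states. It may apply displacements and passive interferometers to their signal modes, and may hold back any of the resulting modes as idlers. A *coherent-probe protocol* uses coherent states only.

This is the classical benchmark of Ref. [1]. Since displacements commute up to a phase, an $N$-shot coherent-probe protocol amounts to a measurement of $\sigma_P^{\otimes N}$, whatever its energy. Postselection is not a free operation here. A state obtained by heralding must be counted as a member of $\mathcal S$.

Let $\mathcal A$ be the algebra of finite sums $B=\sum_jD(\beta_j)\otimes b_j$, where the $b_j$ are bounded operators on the idler. Define the *mimic* of $B$ by

$$
M_\rho(B)=\sum_j e^{|\beta_j|^2/2}\operatorname{tr}\!\big[\rho\,(D(\beta_j)\otimes b_j)\big]\,D(\beta_j). \tag{1}
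$$

It acts on the signal modes alone and reproduces the mean of $B$ with coherent light:

$$
\langle\alpha|M_\rho(B)|\alpha\rangle=\operatorname{tr}(\rho_\alpha B)\qquad\text{for all }\alpha. \tag{2}
$$

**Definition 2 (Gain).** The gain $g(\rho)$ is the least constant $g$ such that

$$
\big\|M_\rho(B)|0\rangle\big\|^2\le g\,\operatorname{tr}(\rho B^\dagger B)\qquad\text{for all }B\in\mathcal A, \tag{3}
$$

and is infinite if there is no such constant. Taking $B=1$ shows that $g(\rho)\ge1$.

Without an idler, this condition can be compared directly with nonclassicality. Let $\phi(\beta)=e^{|\beta|^2/2}\operatorname{tr}\rho D(\beta)$ be the Fourier transform of the Glauber–Sudarshan function. By Bochner's theorem, $\rho$ is a mixture of coherent states exactly when all finite matrices

$$
K_{jk}=\phi(\beta_k-\beta_j)-\overline{\phi(\beta_j)}\,\phi(\beta_k)
$$

are positive semidefinite [10]. Expanding (3) gives

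$$
g(\rho)=1\quad\Longleftrightarrow\quad\big[K_{jk}\,\langle\beta_j|\beta_k\rangle\big]_{jk}\succeq0\ \text{ for all finite sets }\{\beta_j\}. \tag{4}
$$

The nonclassicality that matters for sensing is thus the part that survives entrywise multiplication by the Gram matrix of coherent states.

## III. Quantum Advantage from the Gain

### A. The dichotomy

**Theorem 1 (All or nothing).** *Let $\mathcal S$ be any set of probes.*

*(a) Suppose every member of $\mathcal S$ has gain one. Consider an $N$-shot $\mathcal S$-protocol, on any number of modes, whose output $Y$ is real and has finite variance for each fixed sequence of displacements. There is an $N$-shot protocol with vacuum probes whose output $Y'$ satisfies*

$$
\mathbb E\,Y'=\mathbb E\,Y,\qquad \operatorname{Var}Y'\le\operatorname{Var}Y
$$

*for every such sequence. Its mean squared error is therefore no larger, for every signal and every real property. If an $\mathcal S$-protocol decides between two sets of signals in $N$ shots, with success probability at least $2/3$ on each signal, then coherent probes do so in $24N$ shots.*

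*(b) Suppose some $\rho\in\mathcal S$ has $g(\rho)>1$. For every $\nu>0$ there is $c=c(\rho,\nu)>0$ with the following property. For all large $n$ there are two $n$-mode signals, with $\mathbb E|\alpha_j|^2\le\nu$ in each mode, that a product of copies of $\rho$ and vacuum modes distinguishes in one shot with error at most $e^{-cn}$. Every coherent-probe protocol needs at least $e^{cn}$ shots to succeed with probability $2/3$.*

The signals in (b) can lie arbitrarily far below the vacuum noise level. They also give a separation for property estimation in the sense of QSL. Let $\psi(\alpha)\in[0,1]$ be the acceptance probability of the one-shot test. Repeating the test estimates $\int\psi\,dP$ for every signal $P$, to error $\epsilon$ with confidence $1-\delta$, in $O(\epsilon^{-2}\log(1/\delta))$ shots. Coherent probes need $e^{cn}$ shots already at $\epsilon=1/4$ and $\delta=1/3$, even though $\psi$ is known in advance.

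### B. The size of the speedup

The value of the gain measures what a limited number of copies can achieve. For distinct signals $P_\pm$ with equal priors, let $N_{\rm coh}$ be the least number of shots with which a coherent-probe protocol identifies the signal with probability at least $2/3$. Define $N_k$ in the same way for $\{\rho\}$-protocols that use at most $k$ copies of $\rho$ per shot.

**Theorem 2 (The gain is the largest speedup).** *For every probe $\rho$ and every $k\ge1$,*

$$
\frac{g(\rho)^k}{252}\ \le\ \sup_{n,\;P_+\ne P_-}\frac{N_{\rm coh}}{N_k}\ \le\ 16\,g(\rho)^k. \tag{5}
$$

*Moreover, consider signal families $P_\theta=(1+\theta q)P$ with $q$ real, bounded and of mean zero. The quantum Fisher information at $\theta=0$ obtained with $\rho$ and additional vacuum modes is at most $g(\rho)$ times that obtained with vacuum alone. The factor $g(\rho)$ is optimal, already with one additional vacuum mode.*

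The additional vacuum mode has a specific role. Inequality (3) involves non-Hermitian operators $B$, which cannot be measured. With a spare mode in vacuum, the observable $|1\rangle\langle0|\otimes B+|0\rangle\langle1|\otimes B^\dagger$ has variance exactly $\operatorname{tr}\rho B^\dagger B$. This turns every violation of (3) into a physical variance reduction.

## IV. Applications

The criterion can be evaluated for the standard families of optical states.

**Theorem 3 (Explicit criteria).**

*(a) Every pure state of the signal modes other than a coherent state has $g>1$. This remains true after uniform loss with any nonzero transmissivity.*

*(b) A Gaussian state of finitely many signal and idler modes has $g=1$ if and only if it is a mixture of states $|z\rangle\langle z|\otimes\omega$ with coherent signal part. In particular, $g>1$ whenever signal and idler are entangled.*

*(c) Let $\rho=\sum_jp_j|j\rangle\langle j|$ be a single-mode state whose photon number has finite moments of all orders. Then*

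$$
g(\rho)=\sup_{d\ge0}\ \sum_{j\ge0}\binom{j+d}{d}\frac{(\Delta^dp)_j^2}{p_j},
\qquad
(\Delta^dp)_j=\sum_{i=0}^d(-1)^i\binom di p_{j+i}, \tag{6}
$$

*with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.*

Lossy single photons and lossy cat states therefore give exponential advantages. So do bound entangled Gaussian states [11], and two-mode squeezed vacuum with any nonzero squeezing and any idler loss short of total loss.

A single family shows how the gain differs from familiar criteria. Take the thermal state with mean photon number two and remove a fraction $\lambda\in[0,1]$ of its vacuum component:

$$
\tau_\lambda=\frac1{3-\lambda}\Big(\sum_{j\ge0}(2/3)^j|j\rangle\langle j|-\lambda|0\rangle\langle0|\Big).
$$

**Corollary 1 (A threshold inside the Wigner-negative states).** *The gain of $\tau_\lambda$ is*

$$
g(\tau_\lambda)=\max\Big\{1,\ \frac{\lambda^2}{(1-\lambda)(3-\lambda)}\Big\}.
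$$

*The family divides as follows.*

| Range | Nonclassical | Wigner-negative | Case of Theorem 1 |
|---|---|---|---|
| $0<\lambda\le3/5$ | yes | no | (a), no advantage |
| $3/5<\lambda\le3/4$ | yes | yes | (a), no advantage |
| $3/4<\lambda\le1$ | yes | yes | (b), exponential advantage |

*For every $\lambda$, the quantum Fisher information for a fixed displacement is at most $3/5$ of its vacuum value, and $|\phi|\le1$ everywhere.*

The states in the last row are worse than vacuum at measuring a mean field, and none of their Fourier fringes has better contrast than that of vacuum. They nevertheless give an exponential advantage.

In the other direction, split $\tau_{3/4}$ on a balanced beamsplitter and keep one output as an idler. The result is entangled, because the input is nonclassical [12]. Its gain is still one, by Lemma 1 below.

## V. Discussion

The gain answers two questions about a source of light: whether it can outperform coherent light in sensing a classical field, and by how much. It also connects the learning and metrological viewpoints. By Theorems 1 and 2, an exponential learning advantage exists exactly when there is some advantage in Fisher information. The parameter must be allowed to deform the law of a random signal, since fixed displacements can miss the effect.

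Three limitations suggest further work. First, our exponent $c$ may be very small, and the hard signals are built from a code. Which probes help on a specified natural class of signals remains a separate question. Second, Theorem 1(a) matches one real estimator at a time, and the mimics of several estimators need not be jointly measurable. Third, heralding can increase the gain, and App. E shows that it does so for $\tau_{3/4}$. We do not know whether some nonclassical state keeps gain one under all heralded processing of many copies.

---

# Supplementary Information

## Appendix A: Related Work

**Exponential advantages in bosonic sensing.** Oh et al. proved an entanglement advantage for learning displacement channels [2], which was later demonstrated experimentally [3]. Their upper bound is independent of the number of modes when the squeezing grows logarithmically, and is exponential at fixed squeezing. Our closest predecessor is Theorem 4 of Ref. [1], which uses the same classical benchmark and a single mode with growing squeezing. Further separations appear in Refs. [4–7]. Polloreno and Smith found the quantum limit for one Fourier component and showed that some separations depend on how photons are counted [13]. These works study particular probes or particular tasks. We classify all probes over all signals, and place no energy restriction on the benchmark.

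**Operational meanings of nonclassicality.** Fisher information for displacements gives nonclassicality monotones that detect every pure nonclassical state but miss some mixed ones [8, 9]. Every nonclassical state improves the success probability of some channel discrimination task [14], as does every entangled state relative to separable ones [15]. Those tasks allow general channels and concern a single use. The test $|\phi|\le1$ is due to Vogel [16], and its completion through Bochner's theorem is due to Richter and Vogel [10]. Thermal states with a depleted vacuum component were studied by Diósi [17] and by Damanet et al. [18].

**Comparison of channels.** Our dichotomy follows a pattern from information theory. One channel can be *less noisy* than another without being able to simulate it [19]. This order is characterized by $\chi^2$ divergences [20], and its failure permits secret communication [21]. Quantum versions are studied in Refs. [22, 23]. For displacement sensing, we reduce the comparison over all signal laws and all numbers of modes to the single inequality (3), evaluated at zero displacement.

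**Techniques.** Reading a Schwarz inequality as a Hilbert-space contraction is the device behind Petz's proof of monotonicity [24]. The sums in (6) are higher-order Fisher informations, related to those in the Bhattacharyya and Barankin hierarchies [25]. The amplification in App. D uses Calderbank–Shor codes [26] and a secrecy argument in the style of Shor and Preskill [27].

## Appendix B: Preliminaries

### B.1 Mimics and approximation

We use the relations

$$
D(\gamma)D(\beta)=e^{(\gamma\cdot\bar\beta-\bar\gamma\cdot\beta)/2}D(\gamma+\beta),\qquad
D(\alpha)^\dagger D(\beta)D(\alpha)=e^{\beta\cdot\bar\alpha-\bar\beta\cdot\alpha}D(\beta).
$$

Together with $\langle0|D(\beta)|0\rangle=e^{-|\beta|^2/2}$, they give (2). A bounded operator is determined by its coherent-state expectations, so (2) determines $M_\rho(B)$. It follows that $M_\rho$ is well defined, linear and unital, and that it commutes with adjoints and with conjugation by displacements. Applying (3) to $D(\alpha)^\dagger BD(\alpha)$ yields

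$$
\|M_\rho(B)|\alpha\rangle\|^2\le g(\rho)\operatorname{tr}(\rho_\alpha B^\dagger B)\qquad\text{for all }\alpha. \tag{7}
$$

We write $B_l\to B$ when the sequence is norm bounded and $B_l$ and $B_l^\dagger$ converge strongly to $B$ and $B^\dagger$. In that case $\|(B_l-B)\sqrt\omega\|_2\to0$ for each state $\omega$, and $\operatorname{tr}XB_l\to\operatorname{tr}XB$ for each trace-class $X$.

By Kaplansky's density theorem [28], every bounded operator on a separable Hilbert space is such a limit from any strongly dense $*$-algebra. The approximants can be chosen self-adjoint when the operator is. This applies to $\mathcal A$, since displacements act irreducibly, and to algebraic tensor products of strongly dense $*$-algebras. We refer to this argument as *density*.

**Lemma 1 (Properties of the gain).**

1. $g(\rho\otimes\rho')=g(\rho)g(\rho')$.
2. *Displacements and passive interferometers on the signal modes preserve $g$.*
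3. *Holding back signal modes as idlers does not increase $g$.*
4. *Mixtures of states $|z\rangle\langle z|\otimes\omega$ have gain one.*

*Proof.* (1) When $g(\rho)$ is finite, it is the squared norm of the map $T_\rho:B\sqrt\rho\mapsto M_\rho(B)|0\rangle$, whose domain carries the Hilbert–Schmidt norm. On finite sums of product operators, $T_{\rho\otimes\rho'}=T_\rho\otimes T_{\rho'}$. This proves (3) with constant $g(\rho)g(\rho')$ for those operators, and density extends it to arbitrary coefficients on the joint idler. Testing on products $B\otimes B'$ gives the reverse inequality, including when a gain is infinite.

(2) The mimic for $\rho_z$ is $B\mapsto M_\rho(D(z)^\dagger BD(z))$. For a passive unitary $U$, the mimic for $U\rho U^\dagger$ is $B\mapsto UM_\rho(U^\dagger BU)U^\dagger$, and $U|0\rangle=|0\rangle$. Both substitutions preserve (3).

(3) For $B$ in the original algebra, the new mimic is the partial vacuum expectation of $M_\rho(B)$ over the modes held back. This cannot increase the left side of (3). Density extends the inequality to all bounded coefficients on the enlarged idler.

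(4) For the vacuum, $M_\rho$ is the identity. For a state on an idler alone, (3) with $g=1$ is the Cauchy–Schwarz inequality. Parts (1) and (2) then cover $|z\rangle\langle z|\otimes\omega$. The left side of (3) is convex in $\rho$ and the right side is affine, which covers mixtures. ∎

### B.2 Fisher information and fidelity

Let $F(\omega,\omega')=\|\sqrt\omega\sqrt{\omega'}\|_1$ and $T(\omega,\omega')=\frac12\|\omega-\omega'\|_1$. We use the following standard facts [29]. Fidelity is multiplicative on tensor products, additive on direct sums, and nondecreasing under channels. It equals the largest overlap of purifications, and $1-F\le T\le\sqrt{1-F^2}$. It is also the infimum, over finite measurements, of the overlap $\sum_y\sqrt{p_yp'_y}$ of the outcome distributions. The last fact extends to separable spaces by truncation and continuity.

For a state $\omega$ and a self-adjoint trace-class operator $X$, let $J(\omega,X)$ be the least constant such that

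$$
(\operatorname{tr}CX)^2\le J(\omega,X)\operatorname{tr}\omega C^2\qquad\text{for all bounded }C=C^\dagger.
$$

The next proof shows that this is the quantum Fisher information of $\omega+\theta X$ at $\theta=0$, namely the supremum of the classical Fisher information over measurements.

**Lemma 2.** *If $\omega\pm X$ are states, then $\frac12J(\omega,X)\le1-F(\omega+X,\omega-X)\le J(\omega,X)$.*

*Proof.* For a finite measurement $\{E_y\}$, put $p_y=\operatorname{tr}\omega E_y$, $x_y=\operatorname{tr}XE_y$ and $I=\sum_yx_y^2/p_y$. The operator $C=\sum_y(x_y/p_y)E_y$ satisfies $\operatorname{tr}CX=I$ and $\operatorname{tr}\omega C^2\le I$, so $I\le J$.

Conversely, if $C$ has finite spectrum, its spectral measurement satisfies $(\operatorname{tr}CX)^2\le I\operatorname{tr}\omega C^2$ by Cauchy–Schwarz. Such operators are norm dense among self-adjoint operators, so $J=\sup I$.

Finally, $1-u\le\sqrt{1-u}\le1-u/2$ on $[0,1]$. Hence $\sum_y\sqrt{p_y^2-x_y^2}$ lies between $1-I$ and $1-I/2$. Take the infimum over measurements. ∎

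## Appendix C: Limits on Quantum Advantage

### C.1 Matching an adaptive protocol with coherent light

The map $M_\rho$ need not come from a physical channel, so Theorem 1(a) does not follow from data processing. We instead carry inequality (7) through the protocol.

Say that a family of states $(\omega_x)$ is *dominated* by a family of unit vectors $(v_x)$ if there is a linear map $B\mapsto A_B$, from bounded operators to operators with domain $\mathcal D=\operatorname{span}\{v_x\}$, such that

$$
\langle u|A_Bu'\rangle=\langle A_{B^\dagger}u|u'\rangle,\qquad
\langle v_x|A_Bv_x\rangle=\operatorname{tr}\omega_xB,\qquad
\|A_Bv_x\|\le\|B\sqrt{\omega_x}\|_2 \tag{8}
$$

for all $x$ and all $u,u'\in\mathcal D$.

It is enough to construct this map on a strongly dense $*$-algebra. Indeed, if $B_l\to B$, the third condition makes $A_{B_l}v_x$ a Cauchy sequence. Its limit is independent of the approximating sequence, and all three conditions pass to the limit. In particular, (2) and (7) show that $(\rho_\alpha)$ is dominated by $(|\alpha\rangle)$ whenever $g(\rho)=1$.

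**Lemma 3 (Domination is preserved).** *Suppose $(\omega_x)$ is dominated by $(v_x)$.*

1. *For every channel $\Lambda$, the family $(\Lambda(\omega_x))$ is dominated by $(v_x)$.*
2. *Let $(\Pi_h)$ be countably many orthogonal projections that sum to the identity and commute with every $\omega_x$. Let each $\rho^h$ be an $n$-mode probe of gain one. Then $\omega'_{x,\alpha}=\sum_h\Pi_h\omega_x\otimes\rho^h_\alpha$ is dominated by $(v_x\otimes|\alpha\rangle)$.*

*Proof.* For (1), use $B\mapsto A_{\Lambda^\dagger(B)}$ and the Schwarz inequality $\Lambda^\dagger(B)^\dagger\Lambda^\dagger(B)\le\Lambda^\dagger(B^\dagger B)$.

For (2), part (1) lets us embed all idlers in one space. Let $A^h$ be the map associated with $\rho^h$. Consider finite sums $B=\sum_iR_i\otimes B_i$, with each $R_i$ supported on finitely many of the $\Pi_h$. They form a strongly dense $*$-algebra. Define

$$
A'_B=\sum_{h,i}A_{\Pi_hR_i\Pi_h}\otimes A^h_{B_i}.
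$$

The first two conditions in (8) hold term by term. For the third, the maps $R\sqrt{\omega_x}\mapsto A_Rv_x$ and $C\sqrt{\rho^h_\alpha}\mapsto A^h_C|\alpha\rangle$ are contractions, and they remain contractions when tensored with an identity. Therefore

$$
\begin{aligned}
\|A'_B(v_x\otimes|\alpha\rangle)\|^2
&\le\Big\|\sum_{h,i}\Pi_hR_i\Pi_h\sqrt{\omega_x}\otimes A^h_{B_i}|\alpha\rangle\Big\|^2\\
&=\sum_h\Big\|\sum_i\Pi_hR_i\Pi_h\sqrt{\omega_x}\otimes A^h_{B_i}|\alpha\rangle\Big\|^2\\
&\le\sum_h\Big\|(\Pi_h\otimes1)\,B\,\big(\Pi_h\sqrt{\omega_x}\otimes\sqrt{\rho^h_\alpha}\big)\Big\|_2^2\\
&\le\operatorname{tr}(\omega'_{x,\alpha}B^\dagger B).
\end{aligned}
$$

The equality holds because terms with different $h$ are orthogonal in the Hilbert–Schmidt inner product. ∎

*Proof of Theorem 1(a).* By Lemma 1, every probe used by the protocol has gain one. Let $\omega_x$ be its final state for the displacement sequence $x=(\alpha_1,\dots,\alpha_N)$.

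The initial state is dominated by a unit vector in a one-dimensional space. Apply Lemma 3(2) at each shot, with $h$ the transcript, and Lemma 3(1) between shots. We find that $(\omega_x)$ is dominated by $v_x=|\alpha_1\rangle\otimes\cdots\otimes|\alpha_N\rangle$. These vectors are the outputs of $N$ vacuum probes.

Let $E(dy)$ be the measurement that produces $Y$. For bounded real $f$, the operator $B_f=\int f\,dE$ satisfies $B_f^2\le\int f^2dE$. Thus

$$
\|A_{B_f}v_x\|^2\le\mathbb E_xf(Y)^2.
$$

Take $f_l(y)=y\,\mathbf 1_{|y|\le l}$. Applying this inequality to $f_l-f_{l'}$ shows that $A_{B_{f_l}}v_x$ converges for every $x$. The limit is a symmetric operator $A$ on the dense domain $\mathcal D$, with

$$
\langle v_x|Av_x\rangle=\mathbb E_xY,\qquad\|Av_x\|^2\le\mathbb E_xY^2.
$$

The operator $A\oplus(-A)$ has equal deficiency indices, so it has a self-adjoint extension. Let $Y'$ be the result of measuring that extension on $v_x\oplus0$. Its mean is $\langle v_x|Av_x\rangle$ and its second moment is $\|Av_x\|^2$, as required. For every real $\theta$ we obtain $\mathbb E_x(Y'-\theta)^2\le\mathbb E_x(Y-\theta)^2$, and this may be averaged over any signal.

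For a decision problem, take $Y\in\{0,1\}$, with mean $p$ satisfying $|p-\frac12|\ge\frac16$. Then $Y'$ has mean $p$ and variance at most $p(1-p)\le\frac29$. Compare the average of 24 independent runs with $\frac12$. By Chebyshev's inequality, the error is at most $\frac29\cdot\frac{36}{24}=\frac13$. ∎

**Remark 1.** For a nonclassical probe without an idler, no channel $\Lambda$ maps every $|\alpha\rangle\langle\alpha|$ to $\rho_\alpha$. Such a channel would satisfy $\Lambda^\dagger(D(\beta))=\phi(\beta)D(\beta)$. Complete positivity would then make the matrix with entries

$$
D(\beta_j)\,\Lambda^\dagger\big(D(\beta_j)^\dagger D(\beta_k)\big)\,D(\beta_k)^\dagger=\phi(\beta_k-\beta_j)
$$

positive, which forces $\rho$ to be classical. Theorem 1(a) therefore covers probes whose outputs coherent light cannot reproduce.

### C.2 The upper bounds in Theorem 2

We may assume that the gain is finite. For self-adjoint $B\in\mathcal A$, equations (2) and (7) give

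$$
(\operatorname{tr}B\rho_{qP})^2=(\operatorname{tr}M_\rho(B)\sigma_{qP})^2
\le J(\sigma_P,\sigma_{qP})\operatorname{tr}\sigma_PM_\rho(B)^2
\le g(\rho)\,J(\sigma_P,\sigma_{qP})\operatorname{tr}\rho_PB^2.
$$

By density,

$$
J(\rho_P,\rho_{qP})\le g(\rho)\,J(\sigma_P,\sigma_{qP}). \tag{9}
$$

Additional vacuum modes do not change the gain, so this proves the Fisher-information bound.

Any pair of signals can be written as $P_\pm=(1\pm q)P$ with $|q|\le1$. Put $\delta=1-F(\sigma_{P_+},\sigma_{P_-})$. By Lemma 1, every probe built from at most $k$ copies of $\rho$ has gain at most $g^k$, where $g=g(\rho)$. By (9) and Lemma 2, its two possible outputs have fidelity at least $1-2g^k\delta$.

Before each shot, the two states of the protocol are direct sums over transcripts, and the shot tensors each summand with a probe output. The fidelity is therefore multiplied by at least $1-2g^k\delta$, and processing between shots cannot lower it. After $N$ shots it is at least $1-2Ng^k\delta$.

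Success probability $2/3$ requires $T\ge\frac13$, and hence $F\le\sqrt{8/9}<\frac{17}{18}$. It follows that $1/\delta\le36g^kN_k$. On the other hand, the optimal test with $N$ vacuum probes has error at most $\frac12(1-\delta)^N$. Consequently

$$
N_{\rm coh}\le\big\lceil\delta^{-1}\ln(3/2)\big\rceil\le16\,g^kN_k. \qquad ∎
$$

## Appendix D: Achieving Quantum Advantage

### D.1 Weak signals that expose the gain

A noisy mimic does not by itself prove an advantage, since a coherent-probe protocol may measure some other observable. We now construct a signal for which the mimic is nearly its best choice.

**Proposition 1.** *Let $\rho$ have $m$ signal modes, and let $0<G<g(\rho)$ and $0<\eta<1$. Put $\tilde\rho=|0\rangle\langle0|\otimes\rho$. Let $P$ be the centered isotropic Gaussian law on $\mathbb C^{m+1}$ with $\mathbb E|\alpha_j|^2=\nu$. For all sufficiently small $\nu>0$, there are a bounded observable $H$ and a bounded real function $q$ with $\int q\,dP=0$ such that*

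$$
\operatorname{tr}\tilde\rho_PH=0,\qquad
\operatorname{tr}\tilde\rho_PH^2<\frac1G,\qquad
\operatorname{tr}\tilde\rho_{qP}H\ge1-\eta,\qquad
J(\sigma_P,\sigma_{qP})\le(1+\eta)^2. \tag{10}
$$

*Proof.* We first construct the observable. Choose $B\in\mathcal A$ such that $A=M_\rho(B)$ satisfies $\|A|0\rangle\|^2>G\operatorname{tr}\rho B^\dagger B$. On the additional mode, approximate the creation operator by

$$
C_t=\frac{D(t)-D(-t)-i\,[D(it)-D(-it)]}{4t}.
$$

As $t\to0$, we have $C_t|0\rangle\to|1\rangle$ and $C_t^\dagger|0\rangle\to0$. Set

$$
H=C_t\otimes B+C_t^\dagger\otimes B^\dagger,\qquad
L=M_{\tilde\rho}(H)=C_t\otimes A+C_t^\dagger\otimes A^\dagger.
$$

The variance of $H$ in $\tilde\rho$ tends to $\operatorname{tr}\rho B^\dagger B$, and the variance of $L$ in vacuum tends to $\|A|0\rangle\|^2$. Fix $t$ so small that the latter variance exceeds $G$ times the former.

As $\nu\to0$, the states $\tilde\rho_P$ and $\sigma_P$ converge in trace norm to $\tilde\rho$ and the vacuum. The strict inequality therefore persists for small $\nu$. By (2), $H$ and $L$ have the same mean. Subtracting it and rescaling both operators, we obtain

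$$
\operatorname{tr}\tilde\rho_PH=\operatorname{tr}\sigma_PL=0,\qquad
\operatorname{tr}\sigma_PL^2=1,\qquad
\operatorname{tr}\tilde\rho_PH^2<1/G.
$$

Next we find a perturbation of $P$ whose symmetric logarithmic derivative is $L$. For every $\beta$,

$$
D(\beta)\sigma_P=\sigma_{q_\beta P},\qquad
q_\beta(\alpha)=\exp\!\Big(\tfrac12|\beta|^2+(1+\nu^{-1})\,\beta\cdot\bar\alpha-\bar\beta\cdot\alpha\Big). \tag{11}
$$

To check this, take the trace against $D(\gamma)$ and use $\int e^{u\cdot\bar\alpha+w\cdot\alpha}dP=e^{\nu\,u\cdot w}$. Both sides give

$$
\exp\!\Big(-(\nu+\tfrac12)(|\beta|^2+|\gamma|^2)-\nu\,\gamma\cdot\bar\beta-(\nu+1)\,\bar\gamma\cdot\beta\Big).
$$

Write $L=\sum_jc_jD(\beta_j)$ and put $q_*=\operatorname{Re}\sum_jc_jq_{\beta_j}$. Then $q_*\in L^2(P)$, and (11) gives

$$
\sigma_{q_*P}=\tfrac12(L\sigma_P+\sigma_PL).
$$

Taking the trace shows that $q_*$ has mean zero. Choose a bounded real $q$ of mean zero with $\|q-q_*\|_{L^2(P)}\le\eta$. For every bounded self-adjoint $C$,

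$$
\operatorname{tr}C\sigma_{qP}=\operatorname{Re}\operatorname{tr}(CL\sigma_P)+\int(q-q_*)\,\langle\alpha|C|\alpha\rangle\,dP.
$$

By Cauchy–Schwarz, the two terms have modulus at most $(\operatorname{tr}\sigma_PC^2)^{1/2}$ and $\eta\,(\operatorname{tr}\sigma_PC^2)^{1/2}$, respectively. This proves the bound on $J$. Taking $C=L$ gives $\operatorname{tr}\tilde\rho_{qP}H=\operatorname{tr}\sigma_{qP}L\ge1-\eta$. ∎

### D.2 The lower bounds in Theorem 2

By (10), the Fisher information of $\tilde\rho$ is at least $G(1-\eta)^2$, while that of vacuum is at most $(1+\eta)^2$. Letting $\eta\to0$ and $G\uparrow g(\rho)$ shows that the factor $g(\rho)$ is optimal.

For testing, apply Proposition 1 to $\rho^{\otimes k}$, with $\eta=\frac14$ and any $0<G<g(\rho)^k$. Put $P_\pm=(1\pm\theta q)P$. For all small $\theta>0$, these are probability laws bounded by $2P$. Lemma 2 gives

$$
1-F(\sigma_{P_+},\sigma_{P_-})\le2\theta^2. \tag{12}
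$$

Under the two hypotheses, $H$ has means of opposite sign and magnitude at least $3\theta/4$. Its second moment is at most $(1+\theta\|q\|_\infty)\operatorname{tr}\tilde\rho_PH^2$, which is below $1/G$ for small $\theta$. By Chebyshev's inequality, the sign of the average of $r$ measurements identifies either signal with

$$
\Pr[\text{error}]\le\frac{2}{Gr\theta^2}. \tag{13}
$$

Hence $N_k\le7/(G\theta^2)$ for small $\theta$. By (12) and the requirement $F<\frac{17}{18}$, we have $N_{\rm coh}\ge1/(36\theta^2)$. The ratio is at least $G/252$, and letting $G\uparrow g(\rho)^k$ proves (5). ∎

### D.3 One shot against exponentially many

*Proof of Theorem 1(b).* We construct a block of constant size that reveals a bit to $\rho$ and nearly hides it from coherent light. We then combine many blocks with a code.

**One block.** Put $\kappa=1/100$ and $G=6/\kappa^2$. Since $g(\rho)>1$, we can choose $k$ with $g(\rho)^k>G$. Take the signals $P_\pm$ of App. D.2, with Gaussian variance at most $\nu/2$ and with $G\kappa\theta^2\le1$. Let

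$$
r=\Big\lceil\frac{2}{G\kappa\theta^2}\Big\rceil\le\frac{3}{G\kappa\theta^2},\qquad
Q_0=P_+^{\otimes r},\qquad Q_1=P_-^{\otimes r}.
$$

These signals act on a fixed number $n_0$ of modes, with $\mathbb E|\alpha_j|^2\le\nu$ in each. By (13), one shot with copies of $\rho$ and vacuum reads $b$ from $Q_b$ with error at most $\kappa$. By (12),

$$
F(\sigma_{Q_0},\sigma_{Q_1})\ge1-2r\theta^2\ge1-\kappa. \tag{14}
$$

**The code.** For all large $\ell$, there are subspaces $C_0\subset C\subset\mathbb F_2^\ell$, with $\dim C=\dim C_0+1$, such that every vector in $C\setminus C_0$ or in $C_0^\perp\setminus C^\perp$ has weight greater than $\ell/10$.

To see this, choose a uniformly random basis. Let its first $\lfloor\ell/2\rfloor$ vectors span $C_0$, and add the next vector $e$ to obtain $C$. Each of the two sets consists of at most $2^{\ell/2}$ fixed nonzero combinations of the basis or of its dual basis. Each such combination is a uniformly random nonzero vector. At most $2^{0.47\ell}$ vectors have weight at most $\ell/10$, so the union bound gives failure probability at most $2\cdot2^{0.97\ell}/(2^\ell-1)<1$.

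Define two signals on $\ell n_0$ modes by

$$
R_b=\frac1{|C_0|}\sum_{x\in be+C_0}Q_{x_1}\otimes\cdots\otimes Q_{x_\ell},\qquad b\in\{0,1\}.
$$

**The quantum probe.** Read all the blocks, find a nearest word of $C$, and output its coset. The answer is correct whenever at most $\ell/20$ blocks are misread. Given $x$, the errors are independent and each has probability at most $1/100$. Hoeffding's inequality bounds the failure probability by $e^{-2(0.04)^2\ell}\le e^{-\ell/400}$.

**Coherent probes.** Choose purifications of $\sigma_{Q_0}$ and $\sigma_{Q_1}$ that attain the fidelity, and identify their span with a qubit. By (14), a fixed channel prepares $\sigma_{Q_b}$ from

$$
Z^b\big(\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle\big),\qquad p\le\kappa/2,
$$

where $Z$ is the Pauli matrix. Let $\xi$ be the $\ell$-fold tensor power of the state with $b=0$. Then a fixed channel prepares $\sigma_{R_b}$ from $\mathcal T_b(\xi)$, where $\mathcal T_b$ conjugates by $Z^{x_1}\otimes\cdots\otimes Z^{x_\ell}$ for uniformly random $x\in be+C_0$.

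On matrix units,

$$
\mathcal T_b(|u\rangle\langle u'|)=(-1)^{b\,e\cdot(u+u')}\,\mathbf 1[u+u'\in C_0^\perp]\;|u\rangle\langle u'|.
$$

This depends on $b$ only when $u+u'\in C_0^\perp\setminus C^\perp$. Hence $\mathcal T_0$ and $\mathcal T_1$ agree on all states supported on strings of weight at most $\ell/20$.

By Hoeffding's inequality, $\xi$ has probability at most $e^{-\ell/400}$ outside that subspace. It is therefore within trace distance $e^{-\ell/800}$ of its normalized projection onto the subspace. We conclude that

$$
T(\sigma_{R_0},\sigma_{R_1})\le2e^{-\ell/800}.
$$

An $N$-shot coherent-probe protocol measures $\sigma_{R_b}^{\otimes N}$. Success probability $2/3$ requires $N\,T(\sigma_{R_0},\sigma_{R_1})\ge\frac13$, so $N\ge\frac16e^{\ell/800}$. For general $n$, take $\ell=\lfloor n/n_0\rfloor$ and leave the remaining modes undisplaced. Any $c<1/(800n_0)$ works for all large $n$. ∎

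**Remark 2.** A fixed idler-free probe on a fixed number of modes cannot give such a separation. The span of coherent-state projectors is dense in trace norm. For every $\eta>0$, we can therefore approximate $\rho$ within $\eta$ by a finite sum $\sum_jc_j|z_j\rangle\langle z_j|$, which gives

$$
\|\rho_P-\rho_Q\|_1\le2\eta+\Big(\sum_j|c_j|\Big)\|\sigma_P-\sigma_Q\|_1.
$$

One-shot success with $\rho$ then implies success with a bounded number of coherent probes. Some resource must grow with the problem. It is the squeezing in Ref. [1] and the number of modes in Theorem 1(b).

## Appendix E: Examples

### E.1 Pure states under loss

*Proof of Theorem 3(a).* Taking $B=D(\beta)$ in (3) gives $g(\rho)\ge\sup_\beta|\phi(\beta)|^2$. For a pure state on $m$ modes, Parseval's identity reads

$$
\pi^{-m}\int|\phi(\beta)|^2e^{-|\beta|^2}d^{2m}\beta=\operatorname{tr}\rho^2=1.
$$

If $|\phi|\le1$ everywhere, continuity forces $|\phi|\equiv1$. The difference of two independent measurements of any quadrature then has the same law as in vacuum, so every quadrature has variance $\frac12$. With $z_j=\langle a_j\rangle$, this gives $\langle(a_j-z_j)^\dagger(a_j-z_j)\rangle=0$ for each $j$, and the state is coherent.

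Every other pure state thus has $\sup|\phi|>1$. Loss with transmissivity $t>0$ replaces $\phi(\beta)$ by $\phi(\sqrt t\,\beta)$, which has the same supremum. ∎

### E.2 Gaussian probes

*Proof of Theorem 3(b).* Lemma 1(4) gives one direction. For the other, suppose $g(\rho)=1$. We may take the mean to be zero. Let $R=(R_S,R_I)$ be the quadratures, with $[R_j,R_k]=i\Omega_{jk}$, and let $V$ be the covariance matrix. The vacuum has covariance $\frac12\mathbb 1$.

For a complex vector $u=(u_S,u_I)$, apply (3) to $B=\sum_ju_j\sin(tR_j)/t$. The mimic annihilates each idler term and multiplies each signal term by $e^{t^2/4-t^2V_{jj}/2}$. Letting $t\to0$ gives

$$
u_S^\dagger\big(\tfrac12\mathbb 1+\tfrac i2\Omega_S\big)u_S\le u^\dagger\big(V+\tfrac i2\Omega\big)u.
$$

In block form, this says

$$
\begin{pmatrix}V_S-\frac12\mathbb 1&V_{SI}\\ V_{SI}^T&V_I+\frac i2\Omega_I\end{pmatrix}\succeq0.
$$

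Put $W=V_I-V_{SI}^T(V_S-\frac12\mathbb 1)^+V_{SI}$, where $+$ denotes the pseudoinverse. Taking the Schur complement gives $W+\frac i2\Omega_I\succeq0$, so $W$ is the covariance of a Gaussian idler state $\omega$. It also gives $V\succeq\frac12\mathbb 1\oplus W$. Thus $\rho$ is obtained from $|0\rangle\langle0|\otimes\omega$ by a classical Gaussian displacement of signal and idler, and has the claimed form. ∎

### E.3 Phase-invariant probes

*Proof of Theorem 3(c).* For $B=D(\beta)$, we have $\langle d|M_\rho(B)|0\rangle=\beta^d\operatorname{tr}\rho D(\beta)/\sqrt{d!}$. Since $[a,D(\beta)]=\beta D(\beta)$, expanding the $d$-fold commutator gives, for every $B\in\mathcal A$,

$$
\begin{aligned}
\langle d|M_\rho(B)|0\rangle
&=\frac1{\sqrt{d!}}\sum_{i=0}^d(-1)^i\binom di\operatorname{tr}\big(\rho\,a^{d-i}Ba^i\big)\\
&=\sum_{j\ge0}\binom{j+d}{d}^{1/2}(\Delta^dp)_j\,\langle j+d|B|j\rangle.
\end{aligned} \tag{15}
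$$

The moment assumption makes all these sums absolutely convergent.

Let $g_d$ be the sum over $j$ in (6). By Cauchy–Schwarz, the squared modulus of (15) is at most $g_d\sum_jp_j|\langle j+d|B|j\rangle|^2$ when $g_d$ is finite. Summing over $d$ proves $g(\rho)\le\sup_dg_d$.

Conversely, suppose $g(\rho)$ is finite. The last line of (15) is the trace of $B$ against a trace-class operator, and its squared modulus is at most $g(\rho)\operatorname{tr}\rho B^\dagger B$. By density, this inequality also holds for every finite sum $B=\sum_jc_j|j+d\rangle\langle j|$. Optimizing the coefficients $c_j$ gives $g_d\le g(\rho)$. ∎

### E.4 Thermal light with a depleted vacuum

*Proof of Corollary 1.* For $\tau_\lambda$,

$$
(3-\lambda)(\Delta^dp)_j=3^{-d}(2/3)^j-\lambda\,\delta_{j0}.
$$

If $\lambda=1$, then $p_0=0$ and $(\Delta p)_0\ne0$, so the gain is infinite. Otherwise put $s=3^{-d}$. Using $\sum_j\binom{j+d}{d}(2/3)^j=3^{d+1}$, we obtain

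$$
(3-\lambda)\,g_d=3s-s^2+\frac{(s-\lambda)^2}{1-\lambda}.
$$

The right side is convex in $s$. It equals $3-\lambda$ at $s=1$ and tends to $\lambda^2/(1-\lambda)$ as $s\to0$. This proves the formula for the gain, which exceeds one exactly when $\lambda>3/4$.

The normally ordered characteristic function and the Wigner function are

$$
\phi(\beta)=\frac{3e^{-2|\beta|^2}-\lambda}{3-\lambda},\qquad
W(\alpha)=\frac{2}{\pi(3-\lambda)}\Big(\tfrac35e^{-2|\alpha|^2/5}-\lambda e^{-2|\alpha|^2}\Big).
$$

Thus $|\phi|\le1$, and the Glauber–Sudarshan measure has a negative atom at the origin whenever $\lambda>0$. The Wigner function takes negative values exactly when $\lambda>3/5$.

Finally, the spectral formula for the quantum Fisher information shows that its ratio to the vacuum value, for displacement along any quadrature, is

$$
\sum_{j\ge0}(j+1)\frac{(p_j-p_{j+1})^2}{p_j+p_{j+1}}
=\frac1{3-\lambda}\Big(\frac{(\lambda-1/3)^2}{5/3-\lambda}+\frac8{15}\Big)
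\le\frac12\Big(\frac23+\frac8{15}\Big)=\frac35. \qquad ∎
$$

**Remark 3 (Heralding).** Send $\tau_{3/4}$ through a beamsplitter of transmissivity $\frac14$, and keep the transmitted mode only when the reflected mode contains no photon. The unnormalized thermal weight changes from $3$ to $\frac65$, while the negative vacuum weight remains $\frac34$. The heralded state has $\phi(\beta)\to-\frac53$ as $|\beta|\to\infty$, so its gain exceeds one. Heralded states must therefore be counted as members of $\mathcal S$ in Theorem 1.

## References

[1] J. Cotler, D. L. Danielson and I. Kannan, *Quantum advantage for sensing properties of classical fields*, arXiv:2602.17591.

[2] C. Oh et al., *Entanglement-enabled advantage for learning a bosonic random displacement channel*, Phys. Rev. Lett. **133**, 230604 (2024).

[3] Z.-H. Liu et al., *Quantum learning advantage on a scalable photonic platform*, Science **389**, 1332 (2025).

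[4] I. Kannan et al., *Exponential quantum advantage for learning signals with a single qubit*, arXiv:2608.13521.

[5] A. A. Baiju et al., *Quantum advantage in learning single mode bosonic channels*, arXiv:2609.30374.

[6] F. A. Mele, N. Meister, H. Zhao, S. Chen and H.-Y. Huang, *Exponential separation in sensing continuous signals via squeezing*, arXiv:2609.38678.

[7] S. Park and C. Oh, *Exponential quantum advantage in stationary signal sensing*, arXiv:2610.14424.

[8] B. Yadin et al., *Operational resource theory of continuous-variable nonclassicality*, Phys. Rev. X **8**, 041038 (2018).

[9] H. Kwon, K. C. Tan, T. Volkoff and H. Jeong, *Nonclassicality as a quantifiable resource for quantum metrology*, Phys. Rev. Lett. **122**, 040503 (2019).

[10] Th. Richter and W. Vogel, *Nonclassicality of quantum states: a hierarchy of observable conditions*, Phys. Rev. Lett. **89**, 283601 (2002).

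[11] R. F. Werner and M. M. Wolf, *Bound entangled Gaussian states*, Phys. Rev. Lett. **86**, 3658 (2001).

[12] J. K. Asbóth, J. Calsamiglia and H. Ritsch, *Computable measure of nonclassicality for light*, Phys. Rev. Lett. **94**, 173602 (2005).

[13] A. Polloreno and G. Smith, *The quantum limit for learning a Fourier component of random displacements*, arXiv:2612.29297.

[14] B. Regula, L. Lami, G. Ferrari and R. Takagi, *Operational quantification of continuous-variable quantum resources*, Phys. Rev. Lett. **126**, 110403 (2021).

[15] M. Piani and J. Watrous, *All entangled states are useful for channel discrimination*, Phys. Rev. Lett. **102**, 250501 (2009).

[16] W. Vogel, *Nonclassical states: an observable criterion*, Phys. Rev. Lett. **84**, 1849 (2000).

[17] L. Diósi, *Comment on "Nonclassical states: an observable criterion"*, Phys. Rev. Lett. **85**, 2841 (2000).

[18] F. Damanet, J. Kübler, J. Martin and D. Braun, *Nonclassical states of light with a smooth P function*, Phys. Rev. A **97**, 023832 (2018).

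[19] J. Körner and K. Marton, *Comparison of two noisy channels*, in *Topics in Information Theory* (North-Holland, 1977).

[20] A. Makur and Y. Polyanskiy, *Comparison of channels: criteria for domination by a symmetric channel*, IEEE Trans. Inf. Theory **64**, 5704 (2018).

[21] I. Csiszár and J. Körner, *Broadcast channels with confidential messages*, IEEE Trans. Inf. Theory **24**, 339 (1978).

[22] S. Watanabe, *Private and quantum capacities of more capable and less noisy quantum channels*, Phys. Rev. A **85**, 012326 (2012).

[23] C. Hirche, *Quantum estimation, channel orders, and private capacity*, arXiv:2610.03706.

[24] D. Petz, *Quasi-entropies for finite quantum systems*, Rep. Math. Phys. **23**, 57 (1986).

[25] M. Gessner and A. Smerzi, *Hierarchies of frequentist bounds for quantum metrology: from Cramér–Rao to Barankin*, Phys. Rev. Lett. **130**, 260801 (2023).

[26] A. R. Calderbank and P. W. Shor, *Good quantum error-correcting codes exist*, Phys. Rev. A **54**, 1098 (1996).

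[27] P. W. Shor and J. Preskill, *Simple proof of security of the BB84 quantum key distribution protocol*, Phys. Rev. Lett. **85**, 441 (2000).

[28] M. Takesaki, *Theory of Operator Algebras I* (Springer, 1979), Sec. II.4.

[29] J. Watrous, *The Theory of Quantum Information* (Cambridge University Press, 2018), Ch. 3.
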